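# One pass over the columns and rows of an ordered matrix can outperform restricted maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Teoh, Nyska, Wormser and Peddada (2008) estimate a matrix with ordered rows and columns by isotonizing the columns and then the rows, repeating this in the opposite order, and averaging. We determine the accuracy of this estimator in a balanced $n\times n$ design. When the means lie on a smooth, strictly increasing surface, its error has exact order $n^{-5/9}$, whereas the average error of the restricted maximum likelihood estimator has order $n^{-1/2}$ up to logarithms. The two orders of operation have independent Chernoff limits, which yields a confidence interval with no nuisance parameters. Over Hölder classes of smoothness $\beta$ the worst-case risk is $n^{-\min(\beta/3,\,5/9)+o(1)}$, so the comparison with maximum likelihood reverses at $\beta=3/2$. For $d$-way arrays, the $d!$ orders have independent Chernoff fluctuations of size $n^{-1+(2/3)^d}$.

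## 1. Introduction

In a study of two graded factors, the mean responses form a matrix $\theta$ whose rows and columns are often known to be nondecreasing. Let $Y$ be the unrestricted estimator of $\theta$, and let $\mathfrak C$ and $\mathfrak R$ replace each column, respectively each row, by its isotonic regression. Teoh et al. [17] showed that in a balanced design one application of each operator enforces all the restrictions. Since the operators do not commute, they proposed

$$\hat{\hat\theta}=\tfrac12(\tilde\theta_1+\tilde\theta_2),\qquad \tilde\theta_1=\mathfrak R\mathfrak CY,\qquad \tilde\theta_2=\mathfrak C\mathfrak RY. \tag{1.1}$$

We call $\hat{\hat\theta}$ the *one-cycle estimator*. It differs from the restricted maximum likelihood estimator (RMLE) $\theta^*$ for normal data, which is computed by the algorithm of Dykstra and Robertson [10]. How much accuracy is lost by using it instead? We show that on smooth surfaces it gains a power of $n$.

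Much is known about its competitors. For bounded $n\times n$ matrices, Chatterjee et al. [6] proved that the RMLE has worst-case root mean squared error $n^{-1/2}$ and is minimax, both up to logarithms. Han and Zhang [13] obtained a limit distribution at the rate $n^{-1/2}$ for the max-min block estimator, and showed that this rate is locally minimax among monotone functions. For (1.1), the simulations in [17] show an improvement over $Y$. Chernozhukov et al. [7] observed that isotonizing one coordinate at a time never increases an $L_p$ error. We know of no sharp rate or limit distribution for (1.1).

The closest precedent for our mechanism is Banerjee et al. [3]. They split a univariate sample, averaged the isotonic estimators from the parts, and obtained a faster pointwise rate at the price of a larger maximal risk. In (1.1) the columns play the role of the parts, and the row operation chooses from the data how many to average. Our bias bound follows the localization and linearization strategy of Dai et al. [9], who treated a single isotonic regression.

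In Section 2 we prove two lemmas on a single pass. In Section 3 we derive the joint limit distribution of all orders of operation, for arrays of any dimension. The risks of $\hat{\hat\theta}$ and the RMLE are compared in Section 4. Section 5 gives a confidence interval, and Section 6 discusses the scope of the results.

## 2. Isotonic regression along a line

### 2.1. Notations and a brief review

Fix $d\ge2$. For each cell $u\in\{1,\dots,n\}^d$ we observe

$$Y(u)=\theta(u)+\xi(u),\qquad \theta(u)=f(u/n).$$

The errors are independent and identically distributed (i.i.d.), with mean zero, variance $\sigma^2>0$ and all moments finite. Throughout, $f$ is continuously differentiable on $[0,1]^d$ and its partial derivatives satisfy $a\le f_k\le b$, where $0<a<b$ are fixed. For $1\le\beta\le2$ and fixed $L>0$, the class $\mathcal F_\beta$ consists of those $f$ that also satisfy

$$|\nabla f(x)-\nabla f(y)|\le L|x-y|^{\beta-1}.$$

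Let $T_k$ apply isotonic regression to every line in the $k$th coordinate direction $e_k$. For a permutation $\pi$ put $\tilde\theta_\pi=T_{\pi(d)}\cdots T_{\pi(1)}Y$. When $d=2$ we have $T_1=\mathfrak C$ and $T_2=\mathfrak R$.

We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable, $|\cdot|_p$ for the $\ell_p$ norm of an array, and $\xi(A)=\sum_{u\in A}\xi(u)$. Positive constants $c,C,C_p$ may change from line to line and do not depend on $n$, $f$ or the cell. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$.

Let $Z=\arg\min_t\{W(t)+t^2\}$, where $W$ is two-sided Brownian motion. Its law is Chernoff's distribution, which has a symmetric log-concave density (Balabdaoui and Wellner [2]) and variance $\nu\approx0.2636$ (Groeneboom and Wellner [12]).

We use the following standard facts (Robertson et al. [16], Chapter 1). On any finite partially ordered set, the isotonic regression $y\mapsto\hat y$ is monotone, commutes with adding a constant, and preserves the sum of the entries. It is therefore nonexpansive in $\ell_\infty$ and $\ell_1$ (cf. Crandall and Tartar [8]). For every real $t$,

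$$\sum_u(\hat y(u)-t)_+=\max_U\sum_{u\in U}(y(u)-t), \tag{2.1}$$

where $U$ ranges over upper sets, and $U=\{\hat y>t\}$ attains the maximum. On a line,

$$\hat y_i=\min_{t\ge i}\max_{j\le i}\frac{y_j+\dots+y_t}{t-j+1}, \tag{2.2}$$

and the endpoints of the level set containing $i$ form a saddle point.

**Example 2.1.** For $Y=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ we have

$$\tilde\theta_1=\begin{pmatrix}0&1/2\\3/4&3/4\end{pmatrix},\qquad \hat{\hat\theta}=\begin{pmatrix}0&5/8\\5/8&3/4\end{pmatrix},\qquad \theta^*=\begin{pmatrix}0&2/3\\2/3&2/3\end{pmatrix}.$$

Thus, contrary to a statement in [17], the procedures of [10] and [17] differ even for simple orders. The algorithm of [10] carries correction terms from one pass to the next.

### 2.2. A single pass

Let $X_1,\dots,X_J$ be independent with means $m_j$. Suppose that, for scales $s\ge\delta>0$,

$$c\delta\le m_{j+1}-m_j\le C\delta,\qquad \|X_j-m_j\|_p\le C_ps\quad\text{for all }p\ge2. \tag{2.3}$$

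Put $h=(s/\delta)^{2/3}$, so that $\delta h=sh^{-1/2}$, and let $\rho(i)=\min(i,J+1-i)$. Denote by $\hat X_i^{\,r}$ the value at $i$ of the isotonic regression of $X_{i-r},\dots,X_{i+r}$.

**Lemma 2.1.** *Assume (2.3), and let $r\ge h$ be an integer. For every $p\ge2$:*

*(a) $\|\hat X_i-m_i\|_p\le C_p(\delta h+s\rho(i)^{-1/2})$.*

*(b) If $\rho(i)\ge2r$, then $P(\hat X_i\ne\hat X_i^{\,r})\le C_p(h/r)^p$.*

*(c) If the $m_j$ form an arithmetic progression and the $X_j-m_j$ are i.i.d., then $|E\hat X_i^{\,r}-m_i|\le C_p\,\delta h\,(h/r)^p$.*

*Proof.* (a) Let $l=\min(\lceil h\rceil,\rho(i))$ and $t=i+l-1$. Let $S_q$ be the sum of the $q$ centered variables ending at $t$. By (2.2),

$$\hat X_i\le m_t+\max_{q\ge l}|S_q|/q.$$

Apply the Doob and Marcinkiewicz–Zygmund inequalities on each range $2^kl\le q<2^{k+1}l$ and sum over $k$. The maximum then has $L_p$ norm at most $C_psl^{-1/2}$. Also $m_t-m_i\le C\delta h$. The lower bound on $\hat X_i$ is symmetric.

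(b) If the level set containing $i$ lies in the window, the saddle point property gives $\hat X_i=\hat X_i^{\,r}$. Otherwise $\hat X_i$ equals $\hat X_{i-r}$ or $\hat X_{i+r}$. Then $|\hat X_j-m_j|\ge c\delta r$ for some $j\in\{i-r,i,i+r\}$. Apply (a) and Markov's inequality.

(c) The bias $B=E\hat X_i^{\,r}-m_i$ does not depend on $i$, and we may extend the sequence to any length $J$. Part (a) also applies to the window. Hence (b) and the Cauchy–Schwarz inequality give

$$|E\hat X_j-m_j-B|\le C_p\,\delta h\,(h/r)^p\qquad\text{when }\rho(j)\ge2r.$$

For the at most $4r$ remaining indices, (a) bounds $E\hat X_j-m_j$ uniformly in $J$. Since sums are preserved, $\sum_j(E\hat X_j-m_j)=0$. Divide by $J$ and let $J\to\infty$. □

The first part of the next lemma is Brunk's theorem [5] for triangular arrays, proved with the switching relation of Groeneboom [11]. The second part will give independence.

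**Lemma 2.2.** *Consider a sequence of models satisfying (2.3) with common constants, and an index $i$ in each, such that $h\to\infty$ and $\rho(i)/h\to\infty$. Suppose that for every fixed $K$, uniformly in $|j-i|\le Kh$,*

$$(m_{j+1}-m_j)/\delta\to1,\qquad \operatorname{Var}(X_j)/s^2\to1.$$

*(a) Then $(\hat X_i-m_i)/(\delta h)\to4^{1/3}Z$ in distribution and with all moments.*

*(b) Suppose also that the pairs $(X_j,X_j')$ are independent over $j$, that $X_j'$ has the law of $X_j$, and that for every $K$*

$$\sum_{|j-i|\le Kh}E(X_j-X_j')^2=o(s^2h).$$

*Then $\|\hat X_i-\hat X_i'\|_2=o(\delta h)$.*

*Proof.* Relabel so that $i=0$, and put $V=(\hat X_0-m_0)/(\delta h)$. Define a piecewise linear process $G$ by $G(0)=0$ and

$$G(j/h)-G((j-1)/h)=(X_j-m_0)/(\delta h^2).$$

Since $\delta h^2=s\sqrt h$ and (2.3) implies Lyapunov's condition, $G(t)$ converges weakly to $W(t)+t^2/2$, uniformly on compact intervals.

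For real $z$, let $hU(z)$ be the last index $j$ with $\hat X_j\le m_0+z\delta h$. If there is none, use the index preceding the first. By (2.1), $U(z)$ minimizes $G(t)-zt$, and

$$\{V\le z\}=\{U(z)\ge0\}.$$

Lemma 2.1(a) at the indices $\pm\lceil Kh\rceil$, with $K$ large, shows that $U(z)$ is tight. By the argmin theorem (Kim and Pollard [14]), $U(z)$ converges in law to the unique minimizer $U_\infty(z)$ of $W(t)+t^2/2-zt$. Brownian shifting and scaling show that $U_\infty(z)$ has the law of $z+4^{1/3}Z$. By symmetry, $P(V\le z)\to P(4^{1/3}Z\le z)$. Moments converge by Lemma 2.1(a).

For (b), define $G',U',V'$ from $X'$. Kolmogorov's inequality gives $G-G'\to0$ in probability, uniformly on compact intervals. Therefore $(U(z),U'(z))$ converges in law to $(U_\infty(z),U_\infty(z))$. As $U_\infty(z)$ has no atom, the probability that exactly one of $V,V'$ is at most $z$ tends to zero. Applying this on a fine finite grid of values $z$, and using tightness, gives $V-V'\to0$ in probability. Bounded fourth moments give convergence in $L_2$. □

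## 3. Limit distribution of the one-cycle estimator

The following example shows where the exponent comes from.

**Example 3.1** (Additive means). Let $f(x_1,x_2)=g(x_1)+x_2$. After the column operation, row $i$ consists of the trend $j/n$ plus i.i.d. isotonic estimates of $g(i/n)$. These have standard deviation $s\asymp n^{-1/3}$. The row operation therefore solves a univariate problem with small noise. It pools about $(ns)^{2/3}\asymp n^{4/9}$ entries and fluctuates by $(s^2/n)^{1/3}\asymp n^{-5/9}$. Thus $\tilde\theta_1$ draws on a rectangle of about $n^{2/3}\times n^{4/9}$ cells. The estimator $\tilde\theta_2$ draws on the transposed rectangle, and the two share a vanishing fraction of their cells.

### 3.1. Successive passes

By symmetry it suffices to study the order $1,\dots,d$. Put

$$Y_0=Y,\qquad Y_k=T_kY_{k-1},\qquad \mu_k=EY_k,\qquad \gamma_k=(2/3)^k.$$

Fix $0<\epsilon<\gamma_d/4$. Then $\gamma_{k+1}+\epsilon<\gamma_k-\epsilon$ for $0\le k<d$. Let $r_k=\lceil n^{\gamma_k+\epsilon}\rceil$. A cell $u$ is *$k$-interior* if $\rho(u_l)\ge2r_l$ for all $l\le k$, where now $J=n$. For such a cell define the box

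$$B_k(u)=\{w:\ |w_l-u_l|\le r_l\text{ for }l\le k,\quad w_l=u_l\text{ for }l>k\}.$$

Let $\Phi_k(u)$ be the value at $u$ obtained by applying $T_1,\dots,T_k$ to the data in $B_k(u)$ alone. As a function of those data, $\Phi_k$ is monotone and commutes with adding a constant. It is therefore nonexpansive in $\ell_\infty$.

**Lemma 3.1.** *Let $1\le k\le d$ and $p\ge2$.*

*(a) If $u$ is $(k-1)$-interior, the entries of $Y_{k-1}$ on the line through $u$ in direction $k$ are independent and satisfy (2.3) with $s=n^{\gamma_{k-1}-1}$ and $\delta=1/n$. Moreover,*

$$\|Y_k(u)-\mu_{k-1}(u)\|_p\le C_p\big(n^{\gamma_k-1}+n^{\gamma_{k-1}-1}\rho(u_k)^{-1/2}\big). \tag{3.1}$$

*If $u$ is $k$-interior, the second term may be omitted.*

*(b) If $u$ is $k$-interior, $\|Y_k(u)-\Phi_k(u)\|_p$ is negligible.*

*(c) If $u$ is $k$-interior and $f\in\mathcal F_\beta$, then $|\mu_k(u)-\theta(u)|\le Cn^{-\beta(1/3-\epsilon)}$. If $\theta$ is affine on $B_k(u)$, this bias is negligible.*

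*Proof.* (a) The variable $Y_{k-1}(u)$ depends only on the slice $\{w:w_l=u_l\text{ for }l\ge k\}$. Distinct cells of the line have disjoint slices, which gives independence.

To compare neighboring means, place the same errors in the two slices. The data then differ in each cell by an amount in $[a/n,b/n]$. The passes are monotone and commute with constants, so the same is true of the outputs. Thus

$$a/n\le\mu_{k-1}(u+e_k)-\mu_{k-1}(u)\le b/n.$$

The moment condition holds by assumption for $k=1$, and by (3.1) at the previous step for $k>1$. Lemma 2.1(a), with $h=n^{\gamma_k}$, gives (3.1).

(b) Put $\Phi_0=Y$. Then $\Phi_k(u)$ is the central value of the isotonic regression of $\Phi_{k-1}(u+je_k)$, $|j|\le r_k$. By induction, a union bound and Lemma 2.1(b), $P(Y_k(u)\ne\Phi_k(u))$ is negligible. Both variables are bounded by $|Y|_\infty$, whose moments grow at most polynomially in $n$. The Cauchy–Schwarz inequality finishes the argument.

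(c) First let $f$ be affine. The variables $\Phi_{k-1}(u+je_k)$ are then an arithmetic progression plus i.i.d. errors, and they satisfy (2.3) by (a) and (b). By Lemma 2.1(c), $E\Phi_k(u)-E\Phi_{k-1}(u)$ is negligible. By induction, so is $E\Phi_k(u)-\theta(u)$.

For general $f$, replace $f$ by its tangent plane at $u/n$, keeping the errors fixed. This changes the data in $B_k(u)$, and hence $\Phi_k(u)$, by at most $C(r_1/n)^\beta$. There is no change if $\theta$ is affine on the box and we use an affine extension of it instead. Now apply (b). □

### 3.2. Joint distribution of the different orders

**Theorem 3.1.** *Let $v/n\to x\in(0,1)^d$. For each permutation $\pi$ define*

$$s_{\pi,0}=\sigma,\qquad s_{\pi,k}=\nu^{1/2}\left(\frac{4s_{\pi,k-1}^2\,f_{\pi(k)}(x)}{n}\right)^{1/3},$$

*so that $s_{\pi,k}$ is a constant multiple of $n^{-1+(2/3)^k}$. Then the $d!$ variables*

$$\frac{\tilde\theta_\pi(v)-E\tilde\theta_\pi(v)}{s_{\pi,d}}$$

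*converge jointly, in distribution and with all moments, to independent copies of $Z/\sqrt\nu$.*

*Proof.* We first iterate Lemma 2.2(a). We then use Lemma 2.2(b) to show that each order is insensitive to all the data used by the other orders.

*Step 1 (Marginal limits).* Let $\pi$ be the identity and write $s_k=s_{\pi,k}$. We claim that, for $1\le k\le d$ and every sequence $u$ with $u/n\to x$,

$$\{Y_k(u)-\mu_{k-1}(u)\}/s_k\to Z/\sqrt\nu \tag{3.2}$$

in distribution and with all moments.

Apply Lemma 2.2(a) to the line through $u$ in direction $k$, with $s=s_{k-1}$ and $\delta=f_k(x)/n$. Here $h\asymp n^{\gamma_k}=o(n)$. It suffices to check the two uniform conditions along an arbitrary sequence $w$ with $w/n\to x$.

The condition $\operatorname{Var}Y_{k-1}(w)/s_{k-1}^2\to1$ is immediate for $k=1$. For $k>1$ it follows from (3.2) at the previous step.

For the means, use Lemma 3.1(b) to replace $Y_{k-1}$ by $\Phi_{k-1}$, and place the same errors in the two neighboring boxes. Up to a negligible term, $\mu_{k-1}(w+e_k)-\mu_{k-1}(w)$ then lies between the minimum and maximum of $\theta(\cdot+e_k)-\theta(\cdot)$ on $B_{k-1}(w)$. This box has diameter $o(n)$, so both bounds equal $\delta(1+o(1))$.

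Since $4^{1/3}\delta h=s_k/\sqrt\nu$, this proves (3.2). The first moments converge to zero, so we may also center at $\mu_k(u)$.

*Step 2 (Resampling thin slabs).* Let

$$S=\bigcup_{l=1}^d\{w:|w_l-v_l|\le n^{\gamma_l-\epsilon}\}.$$

Form $Y'$ by replacing the errors in $S$ with independent copies, and define $Y_k'$ accordingly. We claim that

$$\|Y_k(u)-Y_k'(u)\|_2=o(s_k) \tag{3.3}$$

for every sequence $u$ such that $u/n\to x$, $u_l=v_l$ for $l\le k$, and $|u_l-v_l|>n^{\gamma_l-\epsilon}$ for $l>k$.

For $k=0$ such a cell lies outside $S$, so the difference is zero. Suppose the claim holds for $k-1$. Consider the cells $w$ on the line through $u$ in direction $k$. The pairs $(Y_{k-1}(w),Y_{k-1}'(w))$ are independent, and the two members of each pair have the same law.

When $n^{\gamma_k-\epsilon}<|w_k-v_k|\le Kh$, the mean squared difference within the pair is $o(s_{k-1}^2)$. This is uniform in $w$, because the induction hypothesis holds for every sequence. The cells with $|w_k-v_k|\le n^{\gamma_k-\epsilon}$ number $o(h)$, and each contributes $O(s_{k-1}^2)$. Lemma 2.2(b) gives (3.3). In particular, $\|Y_d(v)-Y_d'(v)\|_2=o(s_d)$.

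*Step 3 (Independence).* If $\pi$ is not the identity, there is a $j$ with $k=\pi(j)<j$. By Lemma 3.1(b), $\tilde\theta_\pi(v)$ differs negligibly from a function of the data in a box centered at $v$ whose half-width in direction $k$ is $r_j$. For large $n$ we have $r_j\le n^{\gamma_k-\epsilon}$, so this box lies in $S$.

The variable $Y_d'(v)$ is independent of the original data in $S$. Hence, in any subsequential joint limit, the coordinate belonging to the identity is independent of the vector of all other coordinates. The same holds for each permutation, which implies mutual independence. Joint moments converge by (3.1). □

**Corollary 3.1.** *Let $d=2$, let $f\in\mathcal F_\beta$ with $\beta>5/3$, and let $v/n\to x\in(0,1)^2$. Then, in distribution and with all moments,*

$$n^{5/9}\big(\tilde\theta_1(v)-\theta(v),\ \tilde\theta_2(v)-\theta(v)\big)\to(c_1Z_1,\ c_2Z_2),$$

*where $Z_1,Z_2$ are independent Chernoff variables and*

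$$c_1=\{4^5\nu^3\sigma^4f_1(x)^2f_2(x)^3\}^{1/9},\qquad c_2=\{4^5\nu^3\sigma^4f_1(x)^3f_2(x)^2\}^{1/9}.$$

*Consequently $n^{5/9}(\hat{\hat\theta}(v)-\theta(v))\to(c_1Z_1+c_2Z_2)/2$.*

*Proof.* Choose $\epsilon$ with $\beta(1/3-\epsilon)>5/9$. Both biases are $o(n^{-5/9})$ by Lemma 3.1(c). Apply Theorem 3.1. □

**Remark 3.1.** The averaging step in (1.1) halves the asymptotic variance when $f_1(x)=f_2(x)$. It improves on both orders exactly when $1/3<c_1^2/c_2^2<3$. This means that the two slopes differ by a factor less than $3^{9/2}\approx140$.

**Remark 3.2.** If $f$ is affine, Lemma 3.1(c) permits centering at $\theta(v)$ in every dimension. The error $n^{-1+(2/3)^d}$ is then of smaller order than the block estimator's $n^{-1+2/(d+2)}$ [13] for every $d\ge2$. For curved $f$ and $d\ge3$, our bias bound exceeds the fluctuations, so we claim only the centered limit.

## 4. Comparison with the restricted maximum likelihood estimator

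In this section $d=2$ and the errors are normal. The RMLE $\theta^*$ is the least squares projection of $Y$ onto the matrices with nondecreasing rows and columns. The risk of an estimator $T$ is taken over the whole matrix:

$$R(T,f)=n^{-2}E|T-\theta|_1.$$

### 4.1. Risk of the one-cycle estimator

**Theorem 4.1.** *For $1\le\beta\le2$,*

$$\sup_{f\in\mathcal F_\beta}R(\hat{\hat\theta},f)=n^{-\min(\beta/3,\,5/9)+o(1)}.$$

*If $\beta>5/3$, then $R(\hat{\hat\theta},f)\asymp n^{-5/9}$ for every $f\in\mathcal F_\beta$.*

*Proof.* For the upper bounds it suffices to consider $\tilde\theta_1$. If $\rho(i)\ge2r_1$, Lemma 3.1 gives

$$E|\tilde\theta_1(i,j)-\theta(i,j)|\le C\big(n^{-5/9}+n^{-1/3}\rho(j)^{-1/2}+n^{-\beta(1/3-\epsilon)}\big).$$

The middle term averages over $j$ to $O(n^{-5/6})$. In each remaining row, the row operation cannot increase the $\ell_1$ error. By (3.1) with $k=1$, these rows contribute at most

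$$\frac Cn\sum_{\rho(i)<2r_1}\big(n^{-1/3}+\rho(i)^{-1/2}\big)\le Cn^{-2/3+\epsilon}\le Cn^{-5/9},$$

because $\epsilon<1/9$. Since $\epsilon$ may be arbitrarily small, both upper bounds follow.

For $\beta>5/3$, Corollary 3.1 and Fatou's lemma give $\liminf n^{5/9}R(\hat{\hat\theta},f)>0$. In particular this holds for $f^0(x)=\tfrac12(a+b)(x_1+x_2)$, which belongs to every $\mathcal F_\beta$. It remains to prove the lower bound for $\beta<5/3$.

We add ridges that are too narrow for a single column to detect, using a likelihood ratio argument in the manner of Brown and Low [4]. Choose $\epsilon$ with $\beta(1/3+\epsilon)<5/9$, and put $\lambda=n^{-1/3-\epsilon}$. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let the points $t_l$ fill $[1/4,3/4]$ with spacing $n^{-1/3+\epsilon}$. Define

$$f(x)=f^0(x)+c_0\lambda^\beta\sum_l\phi\big((x_1-t_l)/\lambda\big).$$

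For large $n$ the ridges are disjoint. Their first and second derivatives are bounded by $Cc_0\lambda^{\beta-1}$ and $Cc_0\lambda^{\beta-2}$. Thus $f\in\mathcal F_\beta$ for a small constant $c_0$.

Consider the cells $u=(i,j)$ with $n/4\le j\le3n/4$ and $|i/n-t_l|\le\lambda$ for some $l$. They form a fraction at least $cn^{-2\epsilon}$ of the matrix. The column segment $B_1(u)$ meets a bounded number of ridges. So the squared $\ell_2$ norm of the perturbation on it is at most $Cn\lambda^{1+2\beta}=o(1)$.

Let $\Lambda$ be the likelihood ratio of $f$ to $f^0$ for the data in this segment. By normality, $\operatorname{Var}_{f^0}\Lambda\le Cn\lambda^{1+2\beta}$. Hence

$$|E_f\Phi_1(u)-E_{f^0}\Phi_1(u)|=|\operatorname{Cov}_{f^0}(\Phi_1(u),\Lambda)|\le Cn^{-1/3}(n\lambda)^{1/2}\lambda^\beta=o(\lambda^\beta).$$

By Lemma 3.1(b) and (c), it follows that under $f$

$$\mu_1(u)-\theta(u)=-(c_0+o(1))\lambda^\beta.$$

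By (3.1), $E\tilde\theta_1(u)=\mu_1(u)+O(n^{-5/9})$. The rows of $\theta$ are affine, so Lemma 3.1 for the opposite order gives $E\tilde\theta_2(u)=\theta(u)+O(n^{-5/9})$. Since $n^{-5/9}=o(\lambda^\beta)$, the absolute bias of $\hat{\hat\theta}(u)$ is at least $c\lambda^\beta$. Thus $R(\hat{\hat\theta},f)\ge cn^{-2\epsilon}\lambda^\beta$, and $\epsilon$ is arbitrary. □

### 4.2. Risk of the RMLE at a given surface

A worst-case bound such as that of [6] leaves open whether the RMLE is equally fast on smooth surfaces. The following benchmark excludes this. We have not optimized its logarithmic factors.

**Proposition 4.1.** *For all large $n$, uniformly over $f$ with $a\le f_1,f_2\le b$,*

$$c\,n^{-1/2}/\log n\le R(\theta^*,f)\le C\,n^{-1/2}\log n.$$

*Proof.* We cut the matrix into squares and compare the effect of their boundaries with the fluctuation inside them, in the spirit of Aizenman and Wehr [1]. We may assume $f(0,0)=0$. Put $\Delta=\theta^*-\theta$.

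*Step 1 (The noise).* Embed the matrix in the smallest possible dyadic square. Let $M=1+\max_D|\xi(D)|/|D|^{1/2}$, where $D$ ranges over the nonempty intersections of dyadic squares with the matrix. There are $O(n^2)$ such sets, so $EM^2\le C\log n$.

Decompose an upper set $U$ into maximal dyadic pieces. The parent of any proper piece meets both $U$ and its complement in the matrix. At each scale, at most one such parent lies on each diagonal in direction $(1,1)$. There are therefore at most $Cn2^{-k}$ pieces of side $2^k$, and $|\xi(U)|\le CMn\log n$.

Both $\theta$ and $\theta^*$ are isotonic and bounded by $CM$. Integrating over their upper level sets gives

$$E\langle\xi,\Delta\rangle\le Cn\log^2n. \tag{4.1}$$

*Step 2 (Cutting the matrix).* Let $e=(u,w)$ range over the edges $w=u+e_k$. The Kuhn–Tucker conditions give multipliers $F_e\ge0$, which may be chosen measurably, such that

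$$\theta^*=Y+\sum_eF_e(\mathbf 1_w-\mathbf 1_u),\qquad F_e\{\theta^*(w)-\theta^*(u)\}=0.$$

Taking the inner product with $\theta-\theta^*$ yields

$$|\Delta|_2^2+\frac an\sum_eF_e\le\langle\xi,\Delta\rangle.$$

With (4.1), this proves the upper bound on the risk. It also gives $E\sum_eF_e\le Cn^2\log^2n$.

Fix an integer $\ell$ with $\sqrt n\le\ell\le n$. Cut the edges $(u,u+e_k)$ for which $u_k$ lies in a given residue class modulo $\ell$. Choose the class that minimizes the expected sum of the cut multipliers. Let $\theta^\circ$ be the isotonic regression of $Y$ computed separately on each resulting rectangle.

The Kuhn–Tucker conditions show that $\theta^*$ is the same separate regression applied to $Y+\sum_{e\text{ cut}}F_e(\mathbf 1_w-\mathbf 1_u)$. By $\ell_1$ nonexpansiveness,

$$n^{-2}E|\theta^*-\theta^\circ|_1\le C\ell^{-1}\log^2n. \tag{4.2}$$

*Step 3 (One square).* Let $Q$ be a complete $\ell\times\ell$ piece. Put

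$$\eta=(n\ell)^{-1/3},\qquad \mathcal E=\ell^{-2}\sum_{u\in Q}E|\theta^\circ(u)-\theta(u)|.$$

We show that $\mathcal E\ge c\eta$. Let $g_t(z)=(z-t)_+-(z-t-\eta)_+$ and $H_t=\sum_{u\in Q}g_t(\theta^\circ(u))$. Let $A_t$ and $\hat A_t$ be the sets of cells of $Q$ where $\theta$ and $\theta^\circ$, respectively, lie in $(t,t+\eta]$.

By (2.1), $H_t$ is a Lipschitz function of the data whose gradient is almost everywhere the indicator of $\hat A_t$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\{H_t-\xi(A_t)\}\le\sigma^2E|\hat A_t\triangle A_t|.$$

Now $E|\xi(A_t)|=\sigma(2|A_t|/\pi)^{1/2}$, and $E|H_t-EH_t|\le2E|H_t-z|$ for every constant $z$. Therefore

$$c|A_t|^{1/2}\le2\sum_{u\in Q}E|g_t(\theta^\circ(u))-g_t(\theta(u))|+\sigma\big(E|\hat A_t\triangle A_t|\big)^{1/2}. \tag{4.3}$$

Integrate over $t\in[\min_Q\theta-\eta,\max_Q\theta]$. This interval has length at most $C\ell/n$, because $\eta\le\ell/n$.

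On the left, $\int|A_t|\,dt=\eta\ell^2$. Counting by columns gives $|A_t|\le\ell(n\eta/a+1)\le C\eta^{-2}$. Hence $\int|A_t|^{1/2}dt\ge c\eta^2\ell^2$.

On the right, we have $\int_{\mathbb R}|g_t(z)-g_t(z')|\,dt=\eta|z-z'|$ and $\int E|\hat A_t\triangle A_t|\,dt\le2\ell^2\mathcal E$. The Cauchy–Schwarz inequality thus turns (4.3) into

$$c\eta^2\ell^2\le2\eta\ell^2\mathcal E+C(\ell^3\mathcal E/n)^{1/2}.$$

Since $1/n=\ell\eta^3$, this reads $c\le2\mathcal E/\eta+C(\mathcal E/\eta)^{1/2}$. It follows that $\mathcal E\ge c\eta$.

*Step 4 (Choice of $\ell$).* Take $\ell=\lceil K\sqrt n\log^3n\rceil$. For large $n$ the complete squares cover at least half of the matrix. Step 3 and (4.2) give

$$R(\theta^*,f)\ge(cK^{-1/3}-CK^{-1})\,n^{-1/2}/\log n.$$

The coefficient is positive for a large constant $K$. □

Combining Theorem 4.1 and Proposition 4.1 answers the question of Section 1.

**Corollary 4.1.** *For $1\le\beta\le2$,*

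$$\sup_{f\in\mathcal F_\beta}\frac{R(\hat{\hat\theta},f)}{R(\theta^*,f)}=n^{\,1/2-\min(\beta/3,\,5/9)+o(1)}.$$

*The exponent is positive for $\beta<3/2$, negative for $\beta>3/2$, and equal to $-1/18$ for $\beta\ge5/3$.*

**Remark 4.1.** For $\beta>3/2$, the advantage also holds under the quadratic and quartic losses used in [17], on any fixed square in the interior of $[0,1]^2$. Lemma 3.1 supplies the upper bound. For the RMLE, restrict Step 4 to that square and apply Jensen's inequality.

The restriction to the interior matters for these losses. The first entry of column $j$ of $\mathfrak CY$ is at most $\min\{Y(1,j),\,(Y(1,j)+Y(2,j))/2\}$, so its bias is negative and bounded away from zero. The row operation preserves row sums. Thus the mean squared error of $\tilde\theta_1$, averaged over the whole matrix, is at least $c/n$.

## 5. Confidence intervals from the two orders

Because the two orders behave as independent replicates, their disagreement measures their error. The construction below is related to the convex hull intervals of Kuchibhotla et al. [15], who obtain independent replicates by splitting the sample.

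**Theorem 5.1.** *Under the assumptions of Corollary 3.1, let $0<\alpha<1/2$. The interval*

$$\hat{\hat\theta}(v)\pm\frac{1-\alpha}{2\alpha}\,|\tilde\theta_1(v)-\tilde\theta_2(v)|$$

*has limiting coverage at least $1-\alpha$ for $\theta(v)$, and its expected length is of order $n^{-5/9}$.*

*Proof.* Put $t=(1-\alpha)/\alpha$. By Corollary 3.1, the noncoverage probability tends to

$$P(|c_1Z_1+c_2Z_2|>t|c_1Z_1-c_2Z_2|).$$

This event occurs precisely when $Z_1$ and $Z_2$ have the same sign and

$$\big|\log|c_1Z_1|-\log|c_2Z_2|\big|<\tau,\qquad \tau=\log\frac{t+1}{t-1}.$$

The signs agree with probability $1/2$, independently of the absolute values.

Chernoff's density is symmetric and unimodal. By Khintchine's representation we may therefore write $|Z_k|=U_kV_k$, where $U_k$ is uniform on $(0,1)$ and all four factors are independent. The variable $\log U_1-\log U_2$ has density $e^{-|z|}/2$. It falls in any given interval of length $2\tau$ with probability at most $1-e^{-\tau}=2\alpha$. Conditioning on $V_1,V_2$ bounds the noncoverage probability by $\alpha$. The statement about length follows from convergence of moments. □

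## 6. Discussion

The one-cycle estimator is more accurate than the RMLE on smooth, strictly increasing surfaces for a simple reason. The first pass leaves entries that are independent across columns and have bias much smaller than their standard deviation. The second pass reduces their variance, but it cannot remove a bias common to all columns. On rough surfaces that bias dominates, and for $\beta=1$ the worst-case risk is $n^{-1/3+o(1)}$, the rate of a single pass. There is thus no conflict with the minimax results of [6] and [13].

Our comparison is between order-restricted estimators that have no tuning parameter. A kernel smoother tuned to a twice differentiable surface attains the faster rate $n^{-2/3}$. The gain $n^{1/18}$ over the RMLE also grows slowly, and the results do not decide which estimator is preferable for tables as small as those in [17].

We have treated simple orders with identically distributed errors. General rank-one weights and the dependent cumulative frequencies of ordinal data are not covered, since Lemma 3.1 uses the independence and common error distribution of parallel slices.
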